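# Interactive Search for One of the Top-k on Average: A Sum in Place of a Product

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In interactive search for one of the top-k, a system shows a user pairs of tuples from a dataset and must return one of the user's k best tuples. Consider n tuples with d attributes of B bits each. The known guarantees multiply the logarithm of the dataset size by the dimensionality. With real tuples and arbitrary data, they also multiply it by the precision, giving $\tilde O(dB\log n)$ questions.

We show that for almost all users this product can be replaced by a sum. On every dataset, our algorithm *CZ* asks
$$(d+B+\log(n/k))\cdot\mathrm{polylog}(d,B,\log(n/k),1/\delta)$$
questions, shows only real tuples, and is correct for all but a $\delta$ fraction of the utility vectors. For polynomially small $\delta$, all three terms are necessary up to the polylogarithmic factor. We also treat unlimited precision. For fixed $d\ge3$, the optimal expected number of questions is $\Theta(\log(n/k)+\delta^{-(d-2)/2})$ until this quantity reaches $n/k$.

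**KEYWORDS:** top-k query; user interaction; pairwise comparison; average-case analysis

## 1 INTRODUCTION

Suppose that Bob wants a laptop from a large catalogue. He cannot say how much weight he puts on price, memory or battery life, but he can choose between two laptops. Any of his ten best would satisfy him. Wang, Wong and Xie [18] formalized this task as *Interactive Search for One of the Top-k* (IST). They showed that $\Theta(\log(n/k))$ questions are necessary and sufficient for two attributes.

For more attributes they gave two algorithms. *HD-PI* asks $O(\log n)$ questions, independently of $d$, provided that it always finds a pair that splits its partitions evenly. Its expected cost was left unknown. For *RH* they state an expected bound of $O(cd\log n)$, where $c$ bounds how far the distribution of rankings is from uniform. For a natural population of users, such as a uniformly random utility vector, $c$ depends on the dataset and is unbounded.

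This leaves a basic question open. *On an arbitrary dataset, how many questions does a typical user need, and must $\log(n/k)$ be multiplied by $d$?*

There are two obstacles. A dataset may contain no pair whose answer is hard to predict, even though the best tuple is still unknown. Conversely, it may contain many such pairs, since a ranking can carry about $d\log n$ bits, and most of those bits say little about the best tuple.

We overcome both obstacles. Our contributions are as follows.

- Firstly, our main result is that $\tilde O(d+B+\log(n/k))$ questions on real tuples suffice for all but a $\delta$ fraction of users, on every $B$-bit dataset (Theorem 5.3). The key tool is a certificate whose length depends only polylogarithmically on the dimension (Lemma 5.2).
- Secondly, we show that each of the three terms is needed (Corollary 5.4).
- Thirdly, we determine the optimal expected cost for unlimited precision in every fixed dimension (Corollary 4.3).
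- Fourthly, we show that precision cannot be ignored (Theorem 3.2). With unlimited precision, an always-correct algorithm needs $\Omega(n/k)$ questions on average already for $d=3$. Even an algorithm with $\delta=1/8$ needs $2^{\Omega(d)}$.

Section 2 reviews earlier work. Section 3 defines the problem and states the lower bounds. Sections 4 and 5 give the algorithms for fixed and high dimension, and Section 6 concludes. The longer proofs are in Appendix A.

## 2 RELATED WORK

**Interactive queries.** Nanongkai et al. [16] reach regret ratio $\varepsilon$ with $O(d\log(d/\varepsilon))$ questions by showing artificial tuples. Xie, Wong and Lall [19] require real tuples, and IST [18] keeps this requirement. Zhang, Tatti and Gionis [20] reach regret $\varepsilon$ with $O(d\log^2(d/\varepsilon)\log n)$ comparisons of real tuples.

**Inference from comparisons.** Kane, Lovett, Moran and Zhang [13] introduced the inference dimension. They bounded it by $O(d(B+\log d))$ for $B$-bit data and showed that it is unbounded in $\mathbb R^3$. Cohen-Addad et al. [5] adapted it to exact optimization, using sorted chains of tuples as certificates. This gives $\tilde O(dB\log n)$ questions, the best bound we know for arbitrary $B$-bit data.

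Our Lemma 5.2 is a probabilistic counterpart of these chains. Its proof uses log-concavity where theirs uses counting in dimension $d$. Our lower bounds borrow from [13] the idea of hiding information by placing points at widely separated scales.

With arbitrary artificial tuples, point location [11] needs $O(d\log^2d\,\log(n/\delta))$ questions. Hopkins, Kane and Lovett [10] study random data and an arbitrary classifier, which is the reverse of our setting.

**Active ranking.** Jamieson and Nowak [12] claimed $O(d\log n)$ expected comparisons when all rankings are equally likely. Bodini [3] recently refuted this bound for their algorithm. He also refuted their uniformity lemma, which the analysis of *RH* invokes. We use neither. Asking questions that split the remaining hypotheses evenly is standard [6]; the difficulty here is that such questions may be absent or wasteful.

| Method | Questions | Real tuples | Scope |
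|---|---|---|---|
| *HD-PI* [18] | $O(n)$; $O(\log n)$ given even splits | yes | all users |
| [20] | $O(d\log^2(d/\varepsilon)\log n)$ | yes | all users, regret $\varepsilon$ |
| [5, 13] | $\tilde O(dB\log n)$ | yes | all users |
| [11] | $O(d\log^2 d\log(n/\delta))$ | no | all users, error $\delta$ |
| ***CC*** (Section 4) | $O_d(\log(n/k)+\delta^{-(d-2)/2})$ | yes | $1-\delta$ of users, any precision |
| ***CZ*** (Section 5) | $\tilde O(d+B+\log(n/k))$ | yes | $1-\delta$ of users |

Table 1: Comparison of guarantees

## 3 PROBLEM DEFINITION

The input is a multiset $D$ of $n$ points in $[0,1]^d$, where $d\ge2$. It is a *$B$-bit dataset*, for $B\ge1$, if all coordinates are multiples of $2^{-B}$. The user has an unknown vector $u$ in the *utility space*
$$\mathcal U=\{u\in\mathbb R^d_+:\textstyle\sum_i u[i]=1\}.$$
The utility of $p$ is $u\cdot p$. A point is *one of the top-k* if fewer than $k$ points have larger utility.

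A question shows two points of $D$, and the user picks the one with larger utility. Ties between distinct points have measure zero and are ignored. Ties between copies of a point are broken by a fixed rule.

Let $\mu$ be the uniform distribution on $\mathcal U$, and let $\mu_R$ be $\mu$ conditioned on a set $R$. A *convex body* is a compact convex subset of $\mathcal U$ of positive measure. We write $\log$ for $\log_2$. Hidden constants are absolute unless they carry the subscript $d$.

**Problem 1 (Average-case IST).** *Given $D$, $k$ and $\delta\le1/8$, ask as few questions as possible and return a point that is one of the top-k with probability at least $1-\delta$. The probability is over $u\sim\mu$ and the algorithm's coins.*

We call such an algorithm *$\delta$-correct*. Both of our algorithms begin with the following known reduction, which also underlies rank-regret representatives [1].

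**Lemma 3.1.** *There is a set $S\subseteq D$ of $O(d\frac nk\log\frac{2n}k)$ distinct points such that, for every $u$, the best point of $S$ is one of the top-k points of $D$.*

*Proof.* By the $\varepsilon$-net theorem [2, 9], some set of this size meets every open halfspace that contains at least $k$ points of $D$. If $p$ is best in $S$, the halfspace $\{x:u\cdot x>u\cdot p\}$ misses $S$. □

For $p\in S$, the *partition* $\Theta_p$ is the convex set of those $u\in\mathcal U$ for which $p$ is best in $S$.

**Theorem 3.2.** *Let $m=\lfloor n/k\rfloor\ge2$ and $0\le\delta\le1/8$. In each case below, there is a dataset on which every $\delta$-correct algorithm asks the stated number of questions in expectation.*

*With $B$-bit data:*

- (a) $\Omega(\min\{d,m\})$.
- (b) $\Omega(\min\{\log m,\ dB\})$.
- (c) $\Omega(\min\{B/\log(2B),\ m,\ \delta^{-1/2}\})$, *if $d\ge3$.*

*With unlimited precision:*

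- (d) $\Omega_d(\min\{m,\ \delta^{-(d-2)/2}\})$, *if $d\ge3$.*
- (e) $2^{\Omega(d)}$, *if $d$ is large enough and $m>2^{d/2}$.*

*Proof Sketch.* Parts (a) and (b) follow from symmetry and counting. For the others, we take the points $0,\lambda f_1,\lambda^2f_2,\dots$ with $\lambda$ small. A question then reveals only the sign of one value $u\cdot f_i$. We choose the $f_i$ so that each value is rarely positive, while the chance that some value is positive is well above $\delta$. □

## 4 FIXED DIMENSIONAL ALGORITHM

In this section, $d\ge3$ is fixed, $\delta>0$, and the coordinates are arbitrary reals. We present algorithm *CC* (Cut and Check).

### 4.1 Preliminary

A partition may have many facets, but a few of them enclose nearly the same volume. Statements of this kind are known in convex geometry [17].

**Lemma 4.1.** *Let $R\subseteq\mathcal U$ be a polytope, let $\mu(R\cap\Theta_p)>0$, and let $0<\varepsilon<1$. There is a set $G\subseteq S$ of size $O_d(\varepsilon^{-(d-2)/2})$ such that*
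$$\mu\{u\in R: u\cdot p\ge u\cdot q\text{ for all }q\in G\}\le(1+\varepsilon)\,\mu(R\cap\Theta_p).$$

*Proof.* By Dudley's theorem [7], a convex body in the unit ball of $\mathbb R^{d-1}$ is contained in a polytope with $O_d(\eta^{-(d-2)/2})$ facets at Hausdorff distance at most $\eta$.

Put $R\cap\Theta_p$ in John's position, so that it lies in the unit ball and contains the concentric ball of radius $1/(d-1)$. Taking $\eta=c_d\varepsilon$ gives an enclosing polytope whose volume is larger by a factor of at most $1+\varepsilon$.

By linear programming duality, each facet inequality of this polytope follows from at most $d-1$ of the inequalities defining $R\cap\Theta_p$. Let $G$ consist of the points $q$ occurring in those inequalities. □

### 4.2 User Interaction

*CC* maintains the *utility range* $R$, the set of vectors consistent with all answers so far. It repeats the following step.

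- **Check.** If some $p$ has $\mu_R(\Theta_p)\ge1/2$, take $G$ from Lemma 4.1 with $\varepsilon=\delta$. Compare $p$ with each point of $G$, and return $p$ if it always wins.
- **Cut.** Otherwise, ask about the pair of $S$ that splits the volume of $R$ most evenly.

**Theorem 4.2.** *CC is $\delta$-correct and asks $O_d(\log(n/k)+\delta^{-(d-2)/2})$ questions in expectation.*

*Proof.* Given the answers so far, $u$ is uniform on $R$. So a returned point is best in $S$ with conditional probability at least $1/(1+\delta)\ge1-\delta$. Each check succeeds with probability at least $1/2$, so at most two checks are expected.

Now consider a cut. Choose $p$ such that $R\cap\Theta_p$ has positive measure and contains the centroid of $R$. Apply Lemma 4.1 with $\varepsilon=1/2$. Since $\mu_R(\Theta_p)<1/2$, the point $p$ beats all of $G$ with probability at most $3/4$. Hence some $q\in G$ beats $p$ with probability at least $1/(4|G|)$. Also, $p$ beats $q$ with probability at least $1/e$, because a halfspace containing the centroid holds that share of the volume [8].

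Every cut therefore multiplies $\mu(R)$ by $1-\Omega_d(1)$. The range $R$ always contains the region $W(u)$ of vectors that rank $S$ as $u$ does. There are at most $|S|^{2d}$ such regions. Thus the expected number of cuts is
$$O_d\big(\mathbb E\log(1/\mu(W(u)))\big)=O_d(\log|S|).\qquad\square$$

Together with Theorem 3.2(b) and (d), this gives the following.

**Corollary 4.3.** *Fix $d\ge3$. If $\delta^{-(d-2)/2}\le n/k$, the optimal expected number of questions on the worst dataset is $\Theta_d(\log(n/k)+\delta^{-(d-2)/2})$. For smaller $\delta$, including $\delta=0$, and $n/k\ge2$, it is $\Omega_d(n/k)$.*

## 5 HIGH DIMENSIONAL ALGORITHM

We now present algorithm *CZ* (Cut or Zoom) for $B$-bit data and $\delta>0$.

### 5.1 Preliminaries

An affine function of a random vector with a log-concave density is either constant or has a log-concave density. Let $Y$ be such a function, not identically zero. Write $\sigma$ for its standard deviation and $\|Y\|=(\mathbb EY^2)^{1/2}$. We use four known facts.

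- **(F1)** If $\sigma>0$, then $\Pr[Y\le\mathbb EY]\ge1/e$, and the density of $Y$ is at most $1/\sigma$ [15].
- **(F2)** $\Pr[|Y|\ge t\|Y\|]\le e^{1-t}$ for all $t>0$ [15].
- **(F3)** $\Pr[|Y|\le t\|Y\|]\le Ct$ for all $t>0$, where $C$ is absolute [4].
- **(F4)** If the vector is uniform on a convex body of dimension $d-1$, then $|Y-\mathbb EY|\le d\sigma$ on the whole body [14].

For a convex body $R$, define the norm
$$\|z\|_R=\max_{v\in R}|v\cdot z|.$$
Thus $\|p-q\|_R$ is the largest utility difference between $p$ and $q$ that $R$ still allows.

**Lemma 5.1.** *Let $u\sim\mu_R$, $z\neq0$ and $Y=u\cdot z$. There is an absolute constant $C_0\ge1$ such that:*

- (a) $\Pr[|Y|\le t\|z\|_R]\le C_0dt$ *for all $t>0$.*
- (b) *If $\Pr[Y<0]\le1/10$, then $\mathbb EY\ge\|z\|_R/(5d)$.*

*Proof.* By (F4), $\|z\|_R\le|\mathbb EY|+d\sigma\le(d+1)\|Y\|$. Now (F3) gives (a).

Part (b) is clear if $\sigma=0$. Otherwise, (F1) gives $\mathbb EY>0$ and
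$$1/4<1/e-1/10\le\Pr[0\le Y\le\mathbb EY]\le\mathbb EY/\sigma.$$
Hence $\|z\|_R\le(1+4d)\,\mathbb EY$. □

### 5.2 CZ

Set
$$A=d+B+\log(2n/k),\qquad \Lambda=\log(A/\delta),\qquad \rho=c_0(\delta/A)^6,$$
where $c_0\le1/16$ is a small absolute constant.

**5.2.1 Information Maintenance.** We maintain the utility range $R$, initially $\mathcal U$, and a set $E$ of candidates, initially $S$. Their *scale* is
$$\Delta=\max_{p,q\in E}\|p-q\|_R.$$
The scale starts at no more than 1 and never increases.

The algorithm works in iterations. An iteration is either a *cut*, which removes at least a tenth of the volume of $R$, or a *zoom*, which at least halves $\Delta$. Within an iteration, $R$ and $\Delta$ denote their values at its start.

**5.2.2 Point Selection.** Choose a maximal set $N\subseteq E$ whose pairwise $\|\cdot\|_R$-distances exceed $\rho\Delta$. We show only points of $N$. This restriction keeps the algorithm from learning irrelevant details of the ranking.

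Call a pair *even* if each of its two answers has $\mu_R$-probability at least $1/10$. If $N$ contains an even pair, we ask about it. This is a cut.

Otherwise, every pair of $N$ has a *likely answer*, whose probability exceeds $9/10$. By Lemma 5.1(b), the likely answers order $N$ by mean utility, and consecutive means differ by more than $\rho\Delta/(5d)$. All the means lie in an interval of length $\Delta$, so
$$|N|-1\le5d/\rho.\tag{1}$$

Let $p$ be the best point in this order. Let $q_1,\dots,q_\ell$ be the points of $N$ at distance more than $\Delta/8$ from $p$, listed from best to worst. Some candidate is at distance at least $\Delta/2$ from $p$, so $\ell\ge1$. Put
$$X_j(u)=u\cdot(p-q_j).$$

We want to confirm that every $X_j$ exceeds $\rho\Delta$, but we cannot afford $\ell$ questions. The following scan selects a subsequence, called the *chain*, without consulting the user.

> **Scan.** Start with the chain $(1)$ and the set $K=\{u\in R:X_1\ge2\rho\Delta\}$. For $j=2,\dots,\ell$, let $i$ be the last index in the chain. If
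> $$\mu_R(K\cap\{X_j\le\rho\Delta\})\ge\rho^2,$$
> append $j$ and replace $K$ by $K\cap\{X_j\ge X_i\}$. Otherwise, skip $j$.

**Lemma 5.2.** *For any convex body $R$ and any affine functions $X_1,\dots,X_\ell$ bounded by $\Delta$ in absolute value on $R$, the chain has $O(\log^3(1/\rho))$ members. The constant does not depend on $d$ or $\ell$.*

*Proof Sketch.* When $j$ is appended, $X_j$ falls far below $X_i$ with non-negligible probability. Log-concave variables have light tails, so $X_j$ and $X_i$ must also differ noticeably for typical vectors. This makes one of the integrals $\int_Ke^{-X_i/x}d\mu_R$ drop, where $x$ ranges over $O(\log(1/\rho))$ levels. Each integral can drop in this way only $O(\log^2(1/\rho))$ times. □

Let $1=j_1<\dots<j_r$ be the chain. We ask about the pairs
$$(p,q_{j_1}),\ (q_{j_1},q_{j_2}),\ \dots,\ (q_{j_{r-1}},q_{j_r}).$$
If some answer is not the likely one, less than a tenth of $R$ remains, and the iteration is a cut. If all answers are the likely ones, we delete every candidate at distance more than $\Delta/4$ from $p$. This is a zoom.

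**5.2.3 Stop Condition.** We stop when one candidate is left or when $T$ iterations have been made. The limit $T=O(B+\log(n/k)+d\Lambda)$ is specified in Appendix A.

**5.2.4 Summary.**

> **Algorithm 1: CZ**
>
> 1. Set $R\leftarrow\mathcal U$ and $E\leftarrow S$.
> 2. While $|E|>1$ and fewer than $T$ iterations have been made:
>    - Compute $\Delta$ and $N$.
>    - If $N$ has an even pair, ask about it.
>    - Otherwise, build the chain and ask about its pairs. If all answers are the likely ones, set $E\leftarrow\{x\in E:\|x-p\|_R\le\Delta/4\}$.
>    - Update $R$ with the answers.
> 3. Return any point of $E$.

**Theorem 5.3 (main result).** *On every $B$-bit dataset, CZ is $\delta$-correct and never asks more than*
$$O\big((B+\log(n/k)+d\Lambda)\,\Lambda^3\big)$$
*questions, where $\Lambda=\log\big((d+B+\log(2n/k))/\delta\big)$.*

*Proof Sketch.* Each iteration asks $O(\Lambda^3)$ questions by Lemma 5.2. Precision limits the number of zooms. To bound the cuts, shrink the user's partition toward $u$ by a factor $2^{-O(\Lambda)}$. Because we show only pairs that are well separated at the current scale, with high probability no question ever splits this shrunken copy. So $\mu(R)$ stays above $2^{-O(d\Lambda)}/|S|$. □

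Together with Theorem 3.2(a)–(c), this gives near-optimality.

**Corollary 5.4.** *Let $d\ge3$ and $\max\{d,B\}\le n/k\le2^{dB}$. Let $\delta=A^{-a}$ for a constant $a\ge2$. The optimal expected number of questions on the worst $B$-bit dataset lies between $\Omega(A/\log A)$ and $O(A\log^4A)$. That is, it is $\tilde\Theta(d+B+\log(n/k))$.*

The proof of Theorem 5.3 also covers arbitrary real data when a small loss of utility is allowed.

**Corollary 5.5.** *Let $D\subseteq[0,1]^d$ be arbitrary and let $0<\varepsilon\le1/2$. Run CZ with $B=\lceil\log(1/\varepsilon)\rceil$. It asks $\tilde O(d+\log(1/\varepsilon)+\log(n/k))$ questions. For all but a $\delta$ fraction of users, its output has utility at least the $k$-th largest utility minus $\varepsilon$.*

*Other populations.* Suppose that users follow an unknown distribution whose density is at most $c$ times the uniform density. Running *CZ* with $\delta/c$ in place of $\delta$ keeps the error at most $\delta$ and adds $\log c$ to $\Lambda$.

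## 6 CONCLUSION

For a typical user, the dimensionality, the precision and $\log(n/k)$ contribute additively to the number of questions, up to polylogarithmic factors. This holds on every dataset and uses only real tuples. In this sense, the dimension-free rate that [18] obtains under ideal splitting is achievable on average without that assumption.

Our results count questions. We have not optimized the logarithmic factors or run experiments. It remains open whether $O(\log(n/k))+\tilde O(d+B)$ questions suffice, and whether an additive bound is possible for $B$-bit data when $\delta=0$.

## Appendix A PROOFS

### Proof of Theorem 3.2

It suffices to treat $k=1$ with at most $m$ distinct points. Indeed, copy each point at least $k$ times to obtain $n$ tuples. Almost surely, the top-k tuples are then exactly the copies of the best point.

Let $Q$ be the expected number of questions. By Markov's inequality, the algorithm is correct and asks at most $8Q$ questions with probability at least $3/4$. We use the representation $u=\xi/\sum_i\xi[i]$, where the $\xi[i]$ are independent standard exponential variables.

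**(a)** Take the first $r=\min\{d,m\}$ unit vectors. List them in the order in which the algorithm first shows or returns them, followed by the remaining ones. Their utilities are exchangeable, and unseen points do not influence the answers. So the position of the best point in this list is uniform. Hence $3/4\le(16Q+1)/r$, which gives $Q=\Omega(r)$.

**(b)** Let $M=2^b$ for an integer $0\le b\le B/2$. Consider the planar points
$$(2x-x^2,\ 1-x^2),\qquad x\in\{0,1/M,\dots,1\}.$$
Under weights $(\alpha,\beta)$, the best $x$ is the one nearest to $\alpha/(\alpha+\beta)$.

Take the Cartesian product of $r\le d/2$ such sets on disjoint pairs of attributes. The $r$ weight ratios are independent and uniform on $[0,1]$. So each of the $(M+1)^r$ points is best with probability at most $\max\{M,2\}^{-r}$. For fixed coins, at most $2^{8Q}$ outputs are reached within $8Q$ questions. Therefore
$$3/4\le2^{8Q}\max\{M,2\}^{-r},$$
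and $Q=\Omega(r\log(M+1))$.

Choose the largest allowed $b$ with $M+1\le m$, and then the largest allowed $r$ with $(M+1)^r\le m$. This proves (b).

The remaining parts use the following lemma.

**Lemma A.1.** *Let $G\subseteq\mathcal U$ have positive measure, let $f_1,\dots,f_J\in[-1,1]^d$, and let $0<\lambda\le1/2$. Suppose that, under $\mu_G$:*

1. *each event $u\cdot f_i\ge0$ has probability at most $\gamma$;*
2. *with probability at least $\omega>0$, some $u\cdot f_i$ is positive;*
3. *the event $Z$ that $|u\cdot f_i|\le\lambda$ for some $i$ has probability at most $\omega/4$.*

*Let $p_0=(\frac12,\dots,\frac12)$ and $p_i=p_0+\lambda^if_i$. If $\delta\le\mu(G)\omega/4$, every $\delta$-correct algorithm on these points has*
$$Q\ge\tfrac14\,\mu(G)\,\lfloor\omega/(4\gamma)\rfloor.$$

*Proof.* Let $i\ge1$. Outside $Z$, the comparison of $p_i$ with $p_0$, or with any $p_j$ for $j>i$, is decided by the sign of $u\cdot f_i$.

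Fix the coins, and follow the path on which all these signs are negative. A user drawn from $\mu_G$ leaves this path within $h$ questions with probability at most $h\gamma+\omega/4$.

Put $h_0=\lfloor\omega/(4\gamma)\rfloor$, and suppose that the path ends after $h<h_0$ questions. The output $p_0$ is wrong whenever some sign is positive. The output $p_i$ is wrong whenever $u\cdot f_i<0$. In either case, the error under $\mu_G$ is at least
$$\omega-(h+1)\gamma-\omega/4\ge\omega/2.$$

Since $\delta\le\mu(G)\omega/4$, this happens for at most half of the coin outcomes. For the other outcomes, a user drawn from $\mu_G$ is asked at least $h_0$ questions with probability at least $1/2$. □

**(d)** Let $G$ be the inscribed ball of $\mathcal U$. Let $y=y(u)$ be affine coordinates that map $G$ to the unit ball of $\mathbb R^{d-1}$. For small $h>0$, choose a maximal $\sqrt h$-separated set $v_1,\dots,v_J$ on the unit sphere. Then $J=O_d(h^{-(d-2)/2})$.

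Every affine function on $\mathcal U$ has the form $u\cdot f$. So, for a constant $a_d>0$, we can choose $f_i\in[-1,1]^d$ with $O_d(\log(1/h))$-bit entries such that
$$|u\cdot f_i/a_d-(v_i\cdot y-1+h)|\le h/4\quad\text{on }\mathcal U.$$

We check the three hypotheses of Lemma A.1.

1. The event $u\cdot f_i\ge0$ lies in a cap of height $5h/4$. So we may take $\gamma=O_d(h^{d/2})$.
2. If $|y|>1-h/4$, the $v_i$ nearest to $y/|y|$ has $v_i\cdot y>(1-h/4)(1-h/2)>1-3h/4$. Then $u\cdot f_i>0$, so we may take $\omega=h/4$.
3. By Lemma 5.1(a), $\mu_G(Z)=O_d(J\lambda)$. So a suitable power of two $\lambda=\Theta_d(h/J)$ suffices.

Lemma A.1 gives $Q=\Omega_d(h^{-(d-2)/2})$, provided that $h\ge C_d\delta$, $J<m$, and $h$ is below a constant depending on $d$. Take
$$h=C_d\max\{\delta,m^{-2/(d-2)}\}$$
with $C_d$ large. If this $h$ is not small enough, the claimed bound is a constant and follows from (a).

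**(c)** Use the construction of (d) on the first three attributes, and set the other attributes to zero. The first three weights, after normalization, are uniform on a triangle. The points have $O(h^{-1/2}\log(1/h))$ bits. Take
$$h=C\max\{\delta,\ m^{-2},\ (\log(2B)/B)^2\}$$
with $C$ large. Again, (a) covers the case in which $h$ is not small.

**(e)** Let $G=\mathcal U$ and $r=\lfloor d/2\rfloor$. Take the $2^r$ vectors $f$ that equal $(3/5,-1)$ or $(-1,3/5)$ on each of $r$ disjoint pairs of attributes, and zero on any remaining attribute. For independent standard exponentials $\xi,\xi'$,
$$\mathbb E\,e^{(3\xi-5\xi')/15}=15/16.$$
So we may take $\gamma=(15/16)^r$.

The value $\max_fu\cdot f$ has the sign of a sum of $r$ independent copies of $3\max\{\xi,\xi'\}-5\min\{\xi,\xi'\}$. This variable has mean 2. By the law of large numbers, we may take $\omega=1/2$ for large $d$. Hypothesis 3 holds for small enough $\lambda$, and Lemma A.1 applies. □

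### Proof of Lemma 5.2

Let $L=\lfloor\log(1/\rho)\rfloor$. Call the numbers $x=2^t\rho\Delta$, for $t=1,\dots,L$, the *levels*. With $i$ the last index of the current chain, define
$$\Phi_x=\int_Ke^{-X_i/x}\,d\mu_R.$$
On $K$ we have $2\rho\Delta\le X_i\le\Delta$, so $\Phi_x\le1$. No $\Phi_x$ ever increases, because appending $j$ shrinks $K$ to a set on which $X_j\ge X_i$.

Suppose that $j$ is about to be appended. The intervals $[x,2x)$ cover $[2\rho\Delta,\Delta]$. So for some level $x$, the set
$$H=K\cap\{X_j\le\rho\Delta\}\cap\{x\le X_i<2x\}$$
has $\mu_R(H)\ge\rho^2/L$. Charge $j$ to this level. Since $\rho\le1/16$,
$$\Phi_x\ge\int_He^{-X_i/x}\,d\mu_R\ge e^{-2}\rho^2/L\ge\rho^4.\tag{2}$$

Let $\nu$ be the probability measure on $K$ with density proportional to $e^{-X_i/x}$. It is log-concave, since $K$ is convex and $X_i$ is affine. By (2) and $\Phi_x\le1$, we have $\nu(H)\ge\rho^4$.

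Put $Y=X_j-X_i$. On $H$ we have $Y\le\rho\Delta-x\le-x/2$. Applying (F2) under $\nu$ gives $\rho^4\le\exp(1-x/(2\|Y\|))$. Hence
$$\|Y\|\ge\frac{x}{2+8\ln(1/\rho)}.$$
By (F3), it follows that $\nu(|Y|\ge\kappa x)\ge1/2$, where $\kappa=c/\log(1/\rho)\le1$ and $c>0$ is absolute.

Appending $j$ multiplies $\Phi_x$ by exactly
$$\mathbb E_\nu\big[\mathbf 1_{\{Y\ge0\}}\,e^{-Y/x}\big].$$
The integrand is always at most 1, and it is at most $e^{-\kappa}$ when $|Y|\ge\kappa x$. So this factor is at most $(1+e^{-\kappa})/2\le1-\kappa/4$.

By (2), a level can be charged only while $\Phi_x\ge\rho^4$. Each level is therefore charged at most $1+16\ln(1/\rho)/\kappa=O(\log^2(1/\rho))$ times. Summing over the $L$ levels proves the lemma. □

### Proof of Theorem 5.3

Set
$$t=\frac{\delta}{8d},\qquad\theta=\frac{\rho^3t}{2d},\qquad g=\frac{\delta\,2^{-B}}{8C_0d|S|^2},$$
$$T=\Big\lceil10\ln\frac{8|S|}{\delta\theta^d}+\log\frac1g\Big\rceil+2.$$
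By Lemma 3.1, $T=O(B+\log(n/k)+d\log(1/\rho))$, with a constant independent of $c_0$. The bound on the number of questions now follows from Lemma 5.2.

It remains to prove correctness. Let $p^*$ be the user's best point in $S$. Let $\Theta$ be its partition, and let $o$ be the centroid of $\Theta$.

**Step 1: regular users.** Call $u$ *regular* if the following three conditions hold.

- (U1) $\mu(\Theta)\ge\delta/(8|S|)$.
- (U2) $u\in t\,o+(1-t)\Theta$.
- (U3) $|u\cdot(x-y)|\ge g$ for all distinct $x,y\in S$.

Each condition fails with probability at most $\delta/8$. For (U1), there are at most $|S|$ partitions. For (U2), each partition loses a fraction $1-(1-t)^{d-1}\le dt$ of its volume. For (U3), use $\|x-y\|_{\mathcal U}=\max_i|x[i]-y[i]|\ge2^{-B}$, Lemma 5.1(a), and a union bound.

**Step 2: bad iterations.** Fix all arbitrary choices, so that the algorithm is deterministic. Given the history before an iteration, $u$ is uniform on $R$, and all the pairs of that iteration are determined. Call the iteration *bad* if one of the following occurs.

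- (B1) One of its pairs $(x,y)$ has $|u\cdot(x-y)|\le\rho^3\Delta$.
- (B2) It deletes $p^*$ from $E$.

Each pair has $\|x-y\|_R>\rho\Delta$, and there are at most $5d/\rho$ pairs by (1). By Lemma 5.1(a), (B1) has conditional probability at most $5C_0d^2\rho$.

Suppose that (B2) occurs. Then $\|p^*-p\|_R>\Delta/4$. By maximality of $N$, some point of $N$ lies within $\rho\Delta$ of $p^*$. This point is more than $\Delta/8$ from $p$, so it is some $q_j$. Since $p^*$ is best,
$$X_j(u)\le u\cdot(p^*-q_j)\le\rho\Delta.$$
All answers were the likely ones, so $0\le X_{j_1}(u)\le\dots\le X_{j_r}(u)$. There are two cases.

- Suppose $X_1(u)<2\rho\Delta$. Since $\|p-q_1\|_R>\Delta/8$, this case has probability at most $16C_0d\rho$ by Lemma 5.1(a).
- Otherwise, $u$ lies in the final set $K$, and hence in every earlier one. Then $j$ is not in the chain, because $X_j(u)\le\rho\Delta$. So $u$ belongs to the set tested when $j$ was skipped, which has $\mu_R$-measure less than $\rho^2$. Over all $j$, this case has probability at most $\ell\rho^2\le5d\rho$.

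Thus an iteration is bad with conditional probability $O(d^2\rho)$. The probability that any iteration is bad is
$$O(Td^2\rho)=O(A^3\rho\log(1/\rho))=O(A^3\sqrt\rho)=O(\sqrt{c_0}\,\delta^3).$$
This is at most $\delta/2$ when $c_0$ is small enough.

With probability at least $1-\delta$, therefore, $u$ is regular and no iteration is bad. Assume this from now on. In particular, $p^*\in E$ throughout.

**Step 3: the number of cuts.** Let
$$\Theta'=u+\theta(\Theta-u)\subseteq\Theta.$$
We claim that every vector in $\Theta'$ answers every question of the run as $u$ does.

For $x\in S$, define $r_x(v)=v\cdot(p^*-x)$. This function is affine and nonnegative on $\Theta$. By the centroid inclusion $o-\Theta\subseteq(d-1)(\Theta-o)$, its maximum on $\Theta$ is at most $d\,r_x(o)$. By (U2), $r_x(u)\ge t\,r_x(o)$.

Consider any iteration and any candidate $x\in E$. Since $p^*\in E$ and $u\in R$, we have $r_x(u)\le\Delta$. Hence
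$$0\le r_x(v)\le(d/t)\Delta\qquad\text{for all }v\in\Theta.$$
For $x,y\in E$, this gives $|v\cdot(x-y)|=|r_y(v)-r_x(v)|\le(d/t)\Delta$. So every $w=u+\theta(v-u)\in\Theta'$ satisfies
$$|(w-u)\cdot(x-y)|\le\theta\,(d/t+1)\,\Delta\le\rho^3\Delta.$$
Since (B1) does not occur, $w\cdot(x-y)$ and $u\cdot(x-y)$ have the same sign for every pair shown. This proves the claim.

Consequently $\Theta'\subseteq R$ at all times. By (U1),
$$\mu(R)\ge\theta^{d-1}\mu(\Theta)\ge\frac{\delta\theta^d}{8|S|}.$$
Each cut multiplies $\mu(R)$ by at most $9/10$. So there are at most $10\ln(8|S|/(\delta\theta^d))$ cuts.

**Step 4: the number of zooms.** While $|E|\ge2$, condition (U3) gives $\Delta\ge g$. The scale starts at no more than 1, never increases, and is at least halved by each zoom. So there are at most $1+\log(1/g)$ zooms.

Steps 3 and 4 allow fewer than $T$ iterations in total. The loop therefore ends with $E=\{p^*\}$, and $p^*$ is one of the top-k by Lemma 3.1. □

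### Proof of Corollary 5.5

The precision of the data was used only for (U3), which was used only in Step 4. So Steps 2 and 3 still apply, and with probability at least $1-\delta$ we have $p^*\in E$ throughout and the same bound on the number of cuts.

If the loop ends with one candidate, that candidate is $p^*$. Otherwise, it has made $T$ iterations, of which at least $\log(1/g)\ge B$ are zooms. The final scale is then at most $2^{-B}\le\varepsilon$, so every remaining candidate has utility at least $u\cdot p^*-\varepsilon$. □
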